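# Non-Convergence of the Limited Memory BFGS Algorithm from Suitable Initial Data, with Applications in Matrix Largest Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the limited memory BFGS algorithm needs a modified secant equation when it computes eigenvalues by minimizing $\frac14\|x\|^4-\frac12x^\top Ax$. We consider the unmodified algorithm with memory $m$ and a fixed initial matrix $H_0$. Let $A$ be any symmetric positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $\sigma$ be a number that is not an eigenvalue. We construct a starting point and a positive definite $H_0$ for which the eigenvalue estimates converge to $\sigma$ and the gradient norms converge to a positive number. With Armijo backtracking this is possible for all line search parameters, whenever $2\le m\le n-1$ and $\lambda_n<\sigma<\lambda_1$. With exact (global) line search it is possible whenever $2\le m\le n-2$ and $\lambda_{n-1}<\sigma<\lambda_2$. In contrast, with $m=1$ and exact line search the gradients always tend to zero along a subsequence. The failure comes from the symmetry $x\mapsto-x$, and we prove it for smooth coercive even functions under a nondegeneracy condition. The initial data are special: nothing is claimed about failure from $H_0=I$ or from random starting points.

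**Key words:** unconstrained optimization, limited memory BFGS method, exact line search, Armijo line search, non-convergence, largest eigenvalue problem.

**AMS subject classifications:** 90C30, 65K05, 90C53, 65F15

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth and possibly non-convex. For iterates $x_k$ we write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\eta_k=s_k^\top y_k$. The limited memory BFGS (L-BFGS) method of Nocedal [13] sets $x_{k+1}=x_k-\alpha_kH_kg_k$. The matrix $H_k$ is obtained from a fixed positive definite $H_0$ by applying the updates

$$H\longmapsto V_j^\top HV_j+\frac{s_js_j^\top}{\eta_j},\qquad V_j=I-\frac{y_js_j^\top}{\eta_j},\tag{1.2}$$

for the last $m$ indices $j$.

Liu & Nocedal [9] proved convergence for uniformly convex functions. Without convexity, BFGS-type methods can fail, as the examples of Powell [14], Dai [3] and Mascarenhas [10] show. Dai [4] later found a polynomial example, which has high degree and is unbounded below. Mascarenhas [11] obtained bounded level sets through Whitney's extension theorem. Recently, Diao [5] covered all strong Wolfe constants and every memory, with $H_0=I$, by a smooth function of two variables on which the iterates go to infinity. In these works the objective is built to fit a sequence designed in advance, so they do not decide what happens on a given problem. Failure on a simple prescribed function is known for scaled memoryless BFGS in the nonsmooth setting [1].

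One of the most benign non-convex problems is Auchmuty's [2] formulation of the largest eigenvalue problem,

$$\min_{x\in\mathbb R^n}\ F_1(x)=\tfrac14\|x\|^4-\tfrac12x^\top Ax.\tag{1.3}$$

This is a coercive quartic whose local minimizers are all global. Up to a constant, it equals $\frac14\|xx^\top-A\|_F^2$. Shi, Yang & Xiao [15] solved (1.3) by L-BFGS with an Armijo line search. To obtain $\liminf\|g_k\|=0$, they followed Li & Fukushima [8] and replaced $y_k$ by

$$\widehat y_k=y_k+\Big(\bar C\|g_k\|^\mu+\max\Big\{-\frac{\eta_k}{\|s_k\|^2},0\Big\}\Big)s_k,\qquad \bar C>0.\tag{1.4}$$

One might expect that on a problem as simple as (1.3) this correction is needed only in the proof.

The purpose of this paper is to show that the convergence theorem is false without it. If $\bar C=0$ and $2\le m\le n-1$, then the backtracking algorithm of [15] fails, for suitable $x_0$ and $H_0$, on *every* positive definite $A$ that is not a multiple of the identity. Its eigenvalue estimates can converge to any number in $(\lambda_n,\lambda_1)$ outside the spectrum. Global minimization along each search ray does not remove the failure when $2\le m\le n-2$ and $\lambda_{n-1}<\lambda_2$, although it does when $m=1$. Changing to the other two unconstrained formulations reviewed in [15] does not remove it either.

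The iterates jump between the neighborhoods of two non-critical points $x_*$ and $-x_*$, and each jump lands slightly lower than it started. We first solve a limit model of this motion explicitly. The use of self-similar sequences with several scales follows Powell, Dai and Mascarenhas; see in particular [11]. Since our objective cannot be adjusted, we then perturb the model orbit into a true run by the implicit function theorem in a sequence space.

Section 2 collects the tools. Section 3 proves non-convergence for even functions and applies it to eigenvalue computation. Section 4 gives a small example, and Section 5 concludes. In all sections $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$.

## 2. Preliminaries

Besides (1.3), we consider the functions

$$F_2(x)=\tfrac12\|x\|^2-\sqrt{x^\top Ax},\qquad F_3(x)=\|x\|^2-\ln(x^\top Ax),$$

due to Auchmuty [2] and to Mongeau & Torki [12], respectively. All three functions are even and coercive, and their global minimizers are eigenvectors for $\lambda_1$.

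For $0<\tau<1$, let $\mathcal S_\tau$ be the Banach space of scalar or vector sequences $(\xi_k)_{k\ge k_0}$ with norm $\sup_k\tau^{-k}\|\xi_k\|$. The space $\mathbb R\oplus\mathcal S_\tau$ consists of the sums of a constant sequence and an element of $\mathcal S_\tau$. A bounded operator is called *right invertible* if it has a bounded linear right inverse.

We use the implicit function theorem in the following form. Let $\mathcal E(X,\varepsilon)$ be a $C^1$ map between Banach spaces, with $\mathcal E(X^*,0)=0$ and $D_X\mathcal E(X^*,0)$ right invertible. Then for small $\varepsilon$ it has zeros $X(\varepsilon)\to X^*$, at which $D_X\mathcal E$ is still right invertible. The next lemma is also standard.

**Lemma 2.1.** *(a) If the matrix $M$ has no eigenvalue of modulus $\tau$, then $\xi\mapsto(\xi_{k+1}-M\xi_k)_k$ is right invertible on $\mathcal S_\tau$, with a bound independent of $k_0$.*

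*(b) Let $\Psi(\zeta)=\sum_{i\ge0}\psi_i\zeta^i$ have real coefficients, be analytic in the unit disc, and have no zero of modulus $\tau$. Then the operator $\xi\mapsto(\sum_i\psi_i\xi_{k+i})_k$, said to have symbol $\Psi$, is right invertible on $\mathcal S_\tau$.*

*Proof.* For (a), split the spectrum of $M$ along the circle of radius $\tau$. Solve the inner part forward from zero and the outer part backward from infinity. Both solutions are bounded by geometric series.

For (b), write $\Psi=P\Psi_1$, where $P$ is a real monic polynomial with zeros in $|\zeta|<\tau$ and $\Psi_1$ has no zero in $|\zeta|\le\tau$. The left shift has norm $\tau$, so the operator with symbol $\Psi_1$ is invertible. Apply (a) to the companion matrix of $P$. □

The model orbits use a periodic chain of vectors, each orthogonal to all the others except its two neighbors. Chains of this kind are known in geometry as Napier cycles [7]. For integers $m\ge2$ and $0\le p\le m-1$, put

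$$c=2\cos\frac{(p+1)\pi}{m+1},\qquad \omega=(-1)^{p+1}.$$

Define $\Gamma$ on $\mathbb Z$ by $\Gamma(0)=-c$, $\Gamma(\pm1)=1$, $\Gamma(i)=0$ for $2\le i\le m-1$, and $\Gamma(i+m+1)=\omega\Gamma(i)$. Then $\Gamma(m)=\omega$, and

$$\Theta(\zeta):=\sum_{i\ge0}\Gamma(i-1)\zeta^i=\frac{1-c\zeta+\zeta^2}{1-\omega\zeta^{m+1}}\tag{2.1}$$

is positive on $[0,1)$.

**Lemma 2.2.** *Let $J$ be a symmetric matrix of order $m-1$ with $p$ positive and $m-1-p$ negative eigenvalues. There are a matrix $U$ of finite order with $U^\top JU=J$, and vectors $e_k=U^ke_0$, such that $e_j^\top Je_k=\Gamma(k-j)$ for all $j,k\in\mathbb Z$. Any $m-1$ consecutive vectors $e_k$ are linearly independent.*

*Proof.* Extend the standard basis $E_0,\dots,E_m$ of $\mathbb R^{m+1}$ by $E_{k+m+1}=\omega E_k$, and let $T$ be the orthogonal map $E_k\mapsto E_{k+1}$. The $T$-invariant form $T+T^\top-cI$ takes the value $\Gamma(k-j)$ on $(E_j,E_k)$. Its eigenvalues are $2\cos\frac{l\pi}{m+1}-c$, where $-(m+1)<l\le m+1$ and $l\equiv p+1\pmod 2$. Exactly $p$ of them are positive and two are zero.

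The quotient by the kernel is therefore isometric to $(\mathbb R^{m-1},J)$. Let $e_k$ be the image of $E_k$, and let $U$ be induced by $T$. The coordinates of a kernel vector obey $\xi_{k+1}+\xi_{k-1}=c\xi_k$, so two consecutive ones vanish only for the zero vector. This gives the independence. □

## 3. Algorithm and its non-convergence

### 3.1. Review on the L-BFGS method

Let $I_k=\{j:\max\{0,k-m\}\le j<k\}$.

**Algorithm 3.1.** *(Unmodified L-BFGS)*

**Step 0.** Take $x_0\in\mathbb R^n$, a symmetric positive definite $H_0$ and a memory $m$. Set $k:=0$.
**Step 1.** Stop if $g_k=0$.
**Step 2.** Form $H_k$ from $H_0$ by applying (1.2) for $j\in I_k$ in increasing order.
**Step 3.** Compute $\alpha_k$ by a line search and set $x_{k+1}=x_k-\alpha_kH_kg_k$.
**Step 4.** Increase $k$ by one and return to Step 1.

The *exact line search* takes a global minimizer of $f(x_k-\alpha H_kg_k)$ over $\alpha>0$. The *Armijo line search*, with parameters $\tilde\alpha>0$ and $\rho,\delta\in(0,1)$, takes the largest $\alpha_k\in\{\tilde\alpha,\tilde\alpha\rho,\tilde\alpha\rho^2,\dots\}$ such that

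$$f(x_k)-f(x_{k+1})\ge\delta\theta_k,\qquad\text{where }\theta_k:=-g_k^\top s_k.$$

We say that a run *cycles at $x_*$* if it is infinite, every $\eta_k$ is positive, and $x_k-(-1)^kx_*\to0$ at a geometric rate. On such a run every $H_k$ is positive definite, and (1.4) with $\bar C=0$ gives $\widehat y_k=y_k$.

The algorithm is invariant under linear changes of variables. More precisely, a run for $\kappa f(T\,\cdot)$ with $\kappa>0$ and initial matrix $H_0$ is mapped by $T$ to a run for $f$ with initial matrix $\kappa TH_0T^\top$ and the same steplengths.

We shall take $H_0=K/\varepsilon$ with $\varepsilon$ small. For $j\in I_k$ let $q_{kj}=V_{j+1}\cdots V_{k-1}g_k$. Let $q_k=V_{\min I_k}\cdots V_{k-1}g_k$, with $q_0=g_0$. The two-loop recursion [13] expresses $d_k:=-\varepsilon H_kg_k$ as

$$d_k=-Kq_k+\sum_{j\in I_k}b_{kj}s_j,\qquad y_j^\top\Big(-Kq_k+\sum_{i\in I_k,\ i\le j}b_{ki}s_i\Big)=-\varepsilon s_j^\top q_{kj}\quad(j\in I_k).\tag{3.1}$$

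The second relation is the secant equation after the update with index $j$, and it determines the $b_{kj}$ successively. We use (3.1) to define $d_k$ for $\varepsilon=0$ as well.

### 3.2. Scaled variables and model orbits

**Assumption 3.1.** *The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is even, lower semicontinuous and coercive. It is finite and $C^\infty$ outside the origin.*

**Assumption 3.2.** *Let $m\ge2$, $0\le p\le m-1$, $x_*\ne0$, $g_*=\nabla f(x_*)$ and $G=\nabla^2f(x_*)$.*

*(a) The only global minimizers of $f$ on the line $\mathbb Rx_*$ are $\pm x_*$. Moreover, $x_*^\top Gx_*>0$ and $g_*\ne0$.*

*(b) The space $\mathcal Z=\{z:g_*^\top z=x_*^\top Gz=0\}$ has a subspace $\mathcal Z_1$ of dimension $m-1$ on which the form $G$ has $p$ positive and $m-1-p$ negative squares.*

Since $g_*^\top x_*=0$, we have $\mathbb R^n=\mathbb Rx_*\oplus\mathcal Z_1\oplus\mathcal Z_2\oplus\mathbb Rg_*$, where $\mathcal Z_2$ is the $G$-orthogonal complement of $\mathcal Z_1$ in $\mathcal Z$. Fix bases of $\mathcal Z_1$ and $\mathcal Z_2$, and let $J$ and $J'$ be the matrices of $G$ on them. For $z\in\mathcal Z_1$ and $u\in\mathcal Z_2$ define

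$$f_\varepsilon(w,z,u,v)=\varepsilon^{-2}\Big[f\Big(wx_*+\varepsilon(z+u)+\varepsilon^2v\frac{g_*}{\|g_*\|^2}\Big)-f(x_*)\Big].$$

By invariance it suffices to construct a run for $f_\varepsilon$. We work in these variables unless stated otherwise, and superscripts denote components.

Let $(z,u,v,h)$ range over a bounded set. Because $x_*^\top Gx_*>0$ and $x_*^\top G(z+u)=0$, the equation $\partial_wf_\varepsilon=h$ has a smooth solution $w=\pm1+O(\varepsilon^2)$ for each sign. At this solution, Taylor's formula and evenness give

$$\nabla f_\varepsilon=(h,Jz,J'u,\pm1)+O(\varepsilon),\qquad f_\varepsilon=\pm v+\tfrac12z^\top Jz+\tfrac12u^\top J'u+O(\varepsilon).\tag{3.2}$$

These quantities are smooth in $(z,u,v,h,\varepsilon)$, including at $\varepsilon=0$.

We therefore describe the $k$th point by $X_k=(z_k,u_k,v_k,h_k)$, using the sign $(-1)^k$. For $\varepsilon=0$, the point and its gradient are

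$$x_k=((-1)^k,z_k,u_k,v_k),\qquad g_k=(h_k,Jz_k,J'u_k,(-1)^k),\tag{3.3}$$

and its function value $f_k$ is given by (3.2).

Fix $0<r<\tau<1$; both will be chosen later. For $L=(L_k)_{k\ge-1}\in\mathcal S_\tau$, put $\ell_k=r^k\exp(L_k)$. Write $\bar s_k=s_k+s_{k+1}$ and $\bar y_k=y_k+y_{k+1}$. The *model orbit* $X(L)$ is the sequence (3.3) with $u_k=0$ for which $z_k,v_k,h_k$ tend to zero and

$$z_{k+2}-z_k=\ell_ke_k\ \ (k\ge-1),\qquad y_{k-1}^\top\bar s_k=0\ \ (k\ge0),\qquad y_k^\top s_{k+1}=0\ \ (k\ge-1).\tag{3.4}$$

The index $-1$ is only auxiliary. The second equation reads

$$2(-1)^k(v_{k+2}-v_k)=-\ell_k(z_k-z_{k-1})^\top Je_k,\tag{3.5}$$

and the third expresses $2(-1)^k(h_{k+1}-h_k)$ through $z$ and $v$. Thus $z$, $v$ and $h$ are found in turn by summation from infinity.

Put $\hat X_k=(r^{-k}z_k,r^{-k}u_k,r^{-2k}v_k,r^{-2k}h_k)$. The sequence $\hat X(0)$ is periodic. Let $\mathcal X$ be the affine Banach space of all $X=(X_k)_{k\ge0}$ with $\hat X-\hat X(0)\in\mathcal S_\tau$. The sums defining $X(L)$ converge geometrically and are linear or quadratic in $\ell$. Hence $L\mapsto X(L)$ is a smooth map from $\mathcal S_\tau$ to $\mathcal X$.

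**Lemma 3.1.** *On a model orbit, for $j,k\ge0$,*

$$y_j^\top s_k=0\ \ (1\le k-j\le m),\qquad \eta_k=\ell_{k-1}\ell_k,\qquad y_j^\top s_{j+m+1}=\omega\ell_j\ell_{j+m},\tag{3.6}$$

$$\theta_k+\theta_{k+1}=\tfrac12\ell_k\sum_{i\ge0}\Gamma(i-1)\ell_{k-1+i}.\tag{3.7}$$

*If $L=0$, then*

$$\theta_k=\frac{r^{2k-1}\Theta(r)}{2(1+r^2)},\qquad \frac{f_k-f_{k+1}}{\theta_k}=1+\frac{cr}{\Theta(r)}.\tag{3.8}$$

*Proof.* We have $\bar s_k=(0,\ell_ke_k,0,v_{k+2}-v_k)$ and $\bar y_j=(h_{j+2}-h_j,\ell_jJe_j,0,0)$. Therefore

$$\bar y_j^\top\bar s_k=\ell_j\ell_k\Gamma(k-j).$$

Together with $y_{k-1}^\top\bar s_k=0$, this gives $y_j^\top\bar s_k=0$ for $1\le k-j\le m-1$. Since $y_j^\top s_{j+1}=0$, the first claim in (3.6) follows. The other two follow from $\eta_k=\bar y_{k-1}^\top\bar s_k$ and $y_j^\top s_{j+m+1}=\bar y_j^\top\bar s_{j+m}$.

By (3.4),

$$-(\theta_k+\theta_{k+1})=g_k^\top\bar s_k=\tfrac12(g_{k-1}+g_k)^\top\bar s_k=\tfrac12\ell_k(z_{k-1}+z_k)^\top Je_k.$$

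Since $z_{k-1}+z_k=-\sum_{i\ge k-1}\ell_ie_i$, this is (3.7). Also $f_k-f_{k+2}=\theta_k+\theta_{k+1}+\frac c2\ell_k^2$. For $L=0$, the solutions of these two recurrences that tend to zero give (3.8). □

### 3.3. From model orbits to true iterates

Fix a model orbit $X^*=X(L^*)$ with $\inf_kr^{-2k}\theta_k>0$, and fix positive numbers $a_0,\dots,a_m$. For $(X,\varepsilon)$ near $(X^*,0)$, we define an initial matrix and then a system of equations for $X$.

**The initial matrix.** Let $S=(s_0,\dots,s_m)$ and $N=-S^\top(q_0,\dots,q_m)$. On $X^*$, the relations (3.6) and $s_j^\top V_j=0$ give

$$q_k^\top s_j=0\quad(j\in I_k),\qquad q_k^\top s_k=-\theta_k.\tag{3.9}$$

So $N$ is lower triangular there, with diagonal $\theta_0,\dots,\theta_m$.

We seek a symmetric $W$ such that $WN$ is upper triangular with diagonal $1/a_0,\dots,1/a_m$. This is a square linear system. On $X^*$ it forces $N^\top WN$ to be both symmetric and upper triangular, so its unique solution is

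$$W=N^{-\top}\operatorname{diag}(\theta_i/a_i)N^{-1}.\tag{3.10}$$

Consequently $W$ exists, is smooth and is positive definite near $(X^*,0)$. Let $\Pi$ be the orthogonal projector onto $\{q_0,\dots,q_m\}^\perp$, and set

$$K=SWS^\top+\varepsilon\Pi.$$

Since $N$ is invertible, $K$ is positive definite for $\varepsilon>0$.

**The equations.** Define $d_k$ by (3.1), and for $k>m$ put $a_k=s_k^w/d_k^w$. For all $k$ let $\tilde s_k=a_kd_k$ and $\beta_{kj}=a_kb_{kj}$. By construction,

$$\tilde s_k-s_k\in\operatorname{span}\{s_0,\dots,s_{k-1}\}\ \ (k\le m),\qquad \tilde s_k^w=s_k^w\ \ (k>m).\tag{3.11}$$

Our goal is $\tilde s_k=s_k$. For $j\in I_k$ define recursively

$$\Delta_{jk}=\sum_{j<i<k}\beta_{ki}\Delta_{ji}-\varepsilon a_ks_j^\top q_{kj}.$$

We impose the equations

$$r^{-2k}(y_j^\top s_k-\Delta_{jk})=0\qquad(j\in I_k),\tag{3.12}$$

$$r^{-k}(s_k^u-\tilde s_k^u)=0\qquad(k>m),\tag{3.13}$$

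together with one of the two step rules

$$r^{-2k}g_{k+1}^\top s_k=0\qquad(k\ge0),\tag{3.14a}$$

$$\ln\big(a_k/r^{2(k-m-1)}\big)=0\qquad(k>m).\tag{3.14b}$$

Rule (3.14a) is used only for a value of $r$ at which $X(0)$ satisfies it.

**Lemma 3.2.** *At $(X^*,0)$, equations (3.12) and (3.13) hold. For $k=j+m+1$ with $j\ge0$, we have there $\tilde s_k=s_k$ and*

$$a_k=\frac{\ell_j^2\ell_{j+m}^2}{\theta_k\,y_j^\top Ky_j}.\tag{3.15}$$

*Near $(X^*,0)$, the left sides of (3.12), (3.13) and (3.14a) are $C^1$ maps into $\mathcal S_\tau$. The left side of (3.14b) is a $C^1$ map into $\mathbb R\oplus\mathcal S_\tau$.*

*Proof.* Consider $(X^*,0)$. There $\Delta_{jk}=0$, so (3.12) follows from (3.6). The matrix $(y_i^\top s_l)_{k-m\le i,l\le k}$ is triangular and invertible, so $s_{k-m},\dots,s_k$ is a basis of $\{u=0\}$. By (3.1) and (3.6), $d_k$ lies in this subspace and is orthogonal to $y_i$ for $i\in I_k$. It is therefore a multiple of $s_k$, and (3.9) gives

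$$d_k=\frac{q_k^\top Kq_k}{\theta_k}\,s_k.$$

Both $q_k$ and $y_j$ have zero $u$-component and are orthogonal to $s_{k-m},\dots,s_{k-1}$. Hence $q_k=-\theta_ky_j/(y_j^\top s_k)$. This proves $\tilde s_k=s_k$ and (3.15).

The matrix $K$ is positive definite on $\{u=0\}$, the $y_j$ are bounded, and $|y_j^v|=2$. Thus $r^{-2k}a_k$ lies between two positive constants.

For the regularity, let $R=\operatorname{diag}(1,rI,rI,r^2)$. Since $f_\varepsilon(R^kx)=r^{2k}f_{\varepsilon r^k}(x)$, the quantities $R^{-k}x_k$, $r^{-2k}R^kg_k$ and $r^{-2k}f_k$ are smooth functions of $(\hat X_k,\varepsilon r^k)$. Multiply all steps in (3.1) by $R^{-k}$ and all gradients by $r^{-2k}R^k$. Then (3.1) keeps its form, with $d_k,b_{kj},\varepsilon,K$ replaced by

$$r^{2k}R^{-k}d_k,\qquad r^{2k}b_{kj},\qquad \varepsilon r^{2k},\qquad D_kKD_k,$$

where $D_k=\operatorname{diag}(r^{2k},r^kI,r^kI,1)$. So for large $k$ each left side has the form

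$$\Phi(\hat X_{k-2m},\dots,\hat X_{k+1},r^k;\ \hat X_0,\dots,\hat X_{m+1},\varepsilon),$$

with $\Phi$ taken from a finite list of functions. The denominators $r^{-2i}\eta_i$ and $r^{2i}d_i^w$ stay away from zero on $X^*$. Hence each $\Phi$ is smooth near the compact closure of its reference arguments.

Now replace $\hat X_{k-2m},\dots,\hat X_{k+1}$ by their values on $X(0)$, and replace the argument $r^k$ by $0$. Whatever the remaining arguments are, (3.3) then holds exactly and only the $vv$ entry of $D_kKD_k$ survives. Thus $\Phi$ vanishes for (3.12), (3.13) and (3.14a), and it takes a value independent of $k$ for (3.14b).

By Taylor's formula, the difference between $\Phi$ and this value is a combination of $r^k$ and the components of $\hat X_i-\hat X_i(0)$, $k-2m\le i\le k+1$, with uniformly smooth coefficients. Since $r<\tau$, the assertion follows. □

**Lemma 3.3.** *Exclude finitely many values of $\tau$, independent of $L^*$. Then at $(X^*,0)$ the following hold.*

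*(a) The derivative of (3.12) with respect to $(z,v,h)$ is right invertible.*

*(b) The derivative of (3.13) with respect to $u$ is right invertible, and its derivative with respect to $(z,v,h)$ is zero.*

*Proof.* (a) For $\varepsilon=0$, all $\Delta_{jk}$ vanish identically. As in Lemma 3.1, prescribing $y_j^\top s_k$ for $1\le k-j\le m$ is equivalent, through sums of bounded length, to prescribing

$$\bar y_{k-i}^\top\bar s_k\ \ (2\le i\le m-1),\qquad y_{k-1}^\top\bar s_k,\qquad y_k^\top s_{k+1}.$$

Denote variations by dots and write $\dot z_{k+2}-\dot z_k=\ell_kU^k\xi_k$. The variation of the first family, divided by $\ell_{k-i}\ell_k$, is

$$e_{-i}^\top J\xi_k+e_i^\top J\xi_{k-i}\qquad(2\le i\le m-1).$$

The $m-2$ rows $e_{-i}^\top J$ are independent by Lemma 2.2. Using a fixed right inverse of the matrix they form, we can give these expressions prescribed values by solving a recurrence for $\xi_k$ with constant coefficients. Terms with $k-i<0$ are auxiliary and are assigned the target value zero. For $m=2$ there are no such equations, and we take $\xi=0$.

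By Lemma 2.1(a), the recurrence has a bounded solution operator on $\mathcal S_\tau$ for all but finitely many $\tau$. Summation from infinity gives $\dot z$. The second and third families then give $\dot v$ and $\dot h$ by summation, as in (3.4).

(b) For $\varepsilon=0$ and $k>m$, (3.1) gives

$$\tilde s_k=\sum_{j\in I_k}\beta_{kj}s_j+\sum_{i=0}^m\gamma_{ki}s_i,\qquad (\gamma_{ki})_i=-a_kWS^\top q_k=O(r^{2k}).$$

So (3.13) holds identically on $\{u=0\}$, which proves the second claim. Taking differences is an isomorphism of $\mathcal S_{r\tau}$. It therefore remains to show that

$$(\mathcal B\xi)_k=\xi_k-\sum_{j\in I_k}\beta_{kj}\xi_j-\sum_{i=0}^m\gamma_{ki}\xi_i\qquad(k>m)$$

is right invertible on scalar sequences in $\mathcal S_{r\tau}$.

Let $t_k=(s_k^w,s_k^z)\in\mathbb R^m$ and $P_k=(t_{k-m},\dots,t_{k-1})$. Since $\tilde s_k=s_k$, every component of $t$ lies in the algebraic kernel of $\mathcal B$. Since $t_j+t_{j+1}=(0,\ell_je_j)$ and $|t_j^w|=2$, Lemma 2.2 gives $\|P_k^{-1}\|=O(r^{-k})$. Hence $(\beta_{kj})_j=P_k^{-1}t_k+O(r^k)$.

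On $X(0)$ we have $t_{k+1}=Mt_k$ with $M=\operatorname{diag}(-1,rU)$. As $L_k^*\to0$, the coefficients $\beta_{k,k-i}$ converge to those of the Cayley–Hamilton recurrence of $M$. Its roots have modulus $1$ or $r$, and neither equals $r\tau$. By Lemma 2.1(a) and a Neumann series, for large $k_0$ the map

$$(\xi_k)_{k\ge k_0-m}\longmapsto\Big(\xi_k-\sum_{j\in I_k}\beta_{kj}\xi_j\Big)_{k\ge k_0}$$

has a right inverse $\mathcal T$ on $\mathcal S_{r\tau}$, bounded independently of $k_0$.

Given $\phi\in\mathcal S_{r\tau}$, let $\xi^0$ solve $\mathcal B\xi^0=\phi$ forward from $\xi_0^0=\dots=\xi_m^0=0$. For $\kappa\in\mathbb R^m$ put

$$\xi_k=\xi_k^0+\kappa^\top t_k\quad(k<k_0),\qquad (\xi_k)_{k\ge k_0-m}=\mathcal T\Big(\phi_k+\sum_{i=0}^m\gamma_{ki}\kappa^\top t_i\Big)_{k\ge k_0}.$$

The two definitions agree on their $m$ common indices precisely when $(P_{k_0}^\top+O(r^{2k_0}))\kappa$ equals a certain bounded linear function of $\phi$. This matrix is invertible for large $k_0$, because $\|P_{k_0}^{-1}\|=O(r^{-k_0})$. Fix such a $k_0$. The resulting map $\phi\mapsto\xi$ is a bounded right inverse of $\mathcal B$. □

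**Lemma 3.4.** *Let $\tau$ be as in Lemma 3.3. Suppose that $(X^*,0)$ satisfies one of the rules (3.14), and that the derivative of this rule along $L\mapsto X(L)$ is right invertible at $L^*$. Then for all small $\varepsilon>0$ there is $X^\varepsilon\in\mathcal X$, with $X^\varepsilon\to X^*$ as $\varepsilon\to0$, that satisfies the same rule and*

$$\eta_k>0,\qquad a_k>0,\qquad s_k=-\varepsilon a_kH_kg_k\qquad(k\ge0),$$

*where $H_0=K/\varepsilon$ is positive definite.*

*Proof.* The linearized system (3.12)–(3.14) can be solved in three stages. First choose $\dot u$ by Lemma 3.3(b). Next choose $(\dot z,\dot v,\dot h)$ by Lemma 3.3(a). Finally add a tangent vector to the family $X(L)$ to solve the step rule. The last stage does not disturb the first two, because (3.12) and (3.13) hold on the whole family. The implicit function theorem now gives $X^\varepsilon$. By continuity, $r^{-2k}\eta_k$ and $r^{-2k}a_k$ remain positive, uniformly in $k$.

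By (3.1) and (3.12), for $j\in I_k$,

$$y_j^\top\tilde s_k=\sum_{j<i<k}\beta_{ki}y_j^\top s_i-\varepsilon a_ks_j^\top q_{kj}=\Delta_{jk}=y_j^\top s_k.\tag{3.16}$$

For $k\le m$ the matrix $(y_j^\top s_i)_{i,j<k}$ is invertible, so (3.11) and (3.16) give $\tilde s_k=s_k$.

For $k>m$, the vector $\tilde s_k-s_k$ has zero $w$- and $u$-components. Consider the $m\times m$ matrix whose rows are the $(z,v)$-components of $y_j$, $j\in I_k$. On $X^*$, adjacent rows add up to $(\ell_jJe_j,0)$, and each row ends in $\pm2$. After the scaling of Lemma 3.2, these matrices therefore have uniformly bounded inverses. They remain invertible on $X^\varepsilon$, and (3.16) again gives $\tilde s_k=s_k$. □

### 3.4. Non-convergence

It remains to solve the step rules on model orbits, and to check that the line search returns $\alpha_k=\varepsilon a_k$.

For the second task, write the points of $X^\varepsilon$ in the original variables. They satisfy $x_k=(-1)^kx_*+O(\varepsilon r^k)$. Put

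$$\varphi_k(t)=f\big(\tfrac12(x_k+x_{k+1})+\tfrac t2s_k\big),$$

so that $t=-1$ gives $x_k$ and $t=1$ gives $x_{k+1}$. By Assumptions 3.1 and 3.2(a), for every small $\nu>0$ there is $\kappa>0$ such that, for all small $\varepsilon$ and all $k$,

$$\varphi_k''(t)\ge\kappa\ \text{ if }\big||t|-1\big|\le\nu,\qquad \varphi_k(t)\ge f(x_*)+\kappa\ \text{ otherwise}.\tag{3.17}$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold with $p$ odd. Then there are $x_0$, arbitrarily close to $x_*$, and a symmetric positive definite $H_0$ for which Algorithm 3.1 with exact line search cycles at $x_*$. In particular, $\|g_k\|\to\|g_*\|>0$. Each $x_{k+1}$ is the unique global minimizer of $f$ on the whole search line, and each step satisfies the Armijo inequality with $\delta=1/2$.*

*Proof.* Since $p$ is odd, $\omega=1$. Thus $\Theta(0)=1$ and $\Theta(r)\to\infty$ as $r\to1$. Choose $r\in(0,1)$ with

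$$\Theta(r)=2(1+r^2).\tag{3.18}$$

Take $L^*=0$ and $a_0=\dots=a_m=1$. By (3.6) and (3.8), $g_{k+1}^\top s_k=\eta_k-\theta_k=0$, so (3.14a) holds.

On a general model orbit, (3.7) gives

$$g_{k+1}^\top s_k+g_{k+2}^\top s_{k+1}=\ell_k\Big(\ell_{k-1}+\ell_{k+1}-\tfrac12\sum_{i\ge0}\Gamma(i-1)\ell_{k-1+i}\Big).$$

The derivative of (3.14a) at $L=0$, acting on $(\dot L_{k-1})_{k\ge0}$, therefore has symbol

$$\Psi(\zeta)=\frac{1+r^2\zeta^2-\frac12\Theta(r\zeta)}{r(1+r^2\zeta)}.$$

Since $\Psi(0)\ne0$, we can choose $\tau\in(r,1)$ so that Lemmas 2.1(b) and 3.3 both apply. Lemma 3.4 gives $X^\varepsilon$ with $\varphi_k'(1)=0$.

The ratio in (3.8) equals $1+cr/(2+2r^2)$, which exceeds $1/2$. Hence for small $\varepsilon$ every step satisfies the Armijo inequality with $\delta=1/2$. In the original variables, $f(x_k)-f(x_{k+1})$ is then at least a fixed positive multiple of $\varepsilon^2r^{2k}$.

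By (3.17), $t=1$ is the only minimizer of $\varphi_k$ near $1$, and values of $t$ away from $\pm1$ are not minimizers. Near $-1$,

$$\varphi_k(t)\ge f(x_k)-\frac{\varphi_k'(-1)^2}{2\kappa}=f(x_k)-O(\varepsilon^4r^{4k})>f(x_{k+1}).$$

So $t=1$ is the unique global minimizer. □

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold with any $p$, and let $\tilde\alpha>0$ and $\rho,\delta\in(0,1)$ be given. Then there are $x_0$, arbitrarily close to $x_*$, and a symmetric positive definite $H_0$ for which Algorithm 3.1 with Armijo line search cycles at $x_*$. In particular, $\|g_k\|\to\|g_*\|>0$.*

*Proof.* Let $r^2$ be a positive integer power of $\rho$, so small that $1+cr/\Theta(r)>(1+\delta)/2$. By (3.15), rule (3.14b) on a model orbit reads

$$\Lambda_j-\ln(y_j^\top Ky_j)=0\quad(j\ge0),\qquad \Lambda_j=\ln\frac{\ell_j^2\ell_{j+m}^2}{r^{2j}\theta_{j+m+1}}.\tag{3.19}$$

Let $L'=(L_k)_{k\ge0}$. By (3.7), $\Lambda_j$ is one fixed function of $(L_j,L_{j+1},\dots)$, and $\theta_{j+m+1}$ does not involve $L_j$. At $L'=0$, all $\Lambda_j$ thus have a common value $\Lambda$. Their derivative has geometrically decaying coefficients, and its symbol satisfies $\Psi(0)=2$. Choose $\tau\in(r,1)$ so that Lemmas 2.1(b) and 3.3 apply.

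We first solve (3.19) in the limiting case $1/a_1=\dots=1/a_m=0$. By (3.10), $K=s_0s_0^\top/(a_0\theta_0)$ in this case. Put $\ell_{-1}=B\exp(\chi)$ and $a_0=2B\exp(-\Lambda)$, where $B$ is large and $\chi$ is unknown. Then $\eta_0=B\exp(\chi+L_0)$.

Among the components of $X_k$, $k\ge0$, only $v_0$ depends on $\ell_{-1}$. By (3.5), $v_0-\eta_0/2$ depends only on $L'$. Hence

$$y_j^\top s_0=(-1)^j(\eta_0+\phi_j),\qquad 2\theta_0=\eta_0+\psi,$$

where $(\phi_j)\in\mathbb R\oplus\mathcal S_\tau$ and $\psi\in\mathbb R$ are smooth functions of $L'$. Equation (3.19) becomes

$$\Lambda_j-\Lambda-\chi-L_0-\ln\frac{(1+\phi_j/\eta_0)^2}{1+\psi/\eta_0}=0\qquad(j\ge0).$$

The left side is a $C^1$ map of $(\chi,L',1/B)$ into $\mathbb R\oplus\mathcal S_\tau$, and it vanishes at the origin. Its derivative in $(\chi,L')$ is right invertible there: $L'$ accounts for the decaying part by Lemma 2.1(b), and $\chi$ accounts for the constant part. So there is a solution for every large $B$, with $(\chi,L')\to0$ as $B\to\infty$.

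For these solutions, $\theta_0$ and $f_0-f_1$ both equal $\eta_0/2+O(1)$. For $k\ge1$, the quantities $r^{-2k}\theta_k$ and $(f_k-f_{k+1})/\theta_k$ tend uniformly to their values in (3.8). We can thus fix a large $B$ for which $a_0$ is an integer power of $\rho$ and

$$\inf_kr^{-2k}\theta_k>0,\qquad \inf_k\frac{f_k-f_{k+1}}{\theta_k}>\frac{1+\delta}2.\tag{3.20}$$

Next apply the implicit function theorem to (3.19) with the parameter $1/a_1=\dots=1/a_m$. Taking $a_1=\dots=a_m$ to be a sufficiently large integer power of $1/\rho$, we obtain a model orbit that satisfies (3.20) and the hypotheses of Lemma 3.4.

Apply that lemma with $\varepsilon=\tilde\alpha\rho^i$ and $i$ large. Every steplength $\varepsilon a_k$ is then one of the trial steplengths, and (3.20) shows that it passes the Armijo test. Every longer trial step corresponds to $t\ge2/\rho-1$. By (3.17) with $\nu<2/\rho-2$, such a step increases $f$ and is rejected. □

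**Corollary 3.1.** *Let $f$ satisfy Assumption 3.1. Suppose that $\bar x\ne0$ is a critical point with positive definite Hessian, and that $\pm\bar x$ are the only global minimizers of $f$ on $\mathbb R\bar x$. Let $2\le m\le n-1$. Then for suitable $x_0$ and $H_0$, Algorithm 3.1 with Armijo line search has $\lim\|g_k\|>0$. If $m$ is even, the same is true with exact line search.*

*Proof.* Take another line through the origin, close to $\mathbb R\bar x$. On it, $f$ has exactly two global minimizers $\pm x_*$, and they are close to $\pm\bar x$. They are not critical, because $\bar x$ is an isolated critical point. Since $G$ is positive definite and $\dim\mathcal Z=n-2$, Assumption 3.2 holds with $p=m-1$. □

**Remark 3.1.** Many codes replace $H_0$ at iteration $k$ by $\gamma_kH_0$, where $\gamma_k=\eta_{k-1}/(y_{k-1}^\top H_0y_{k-1})$. On our runs this quotient is $O(\varepsilon)$, uniformly in $k$. Suppose that $\gamma_k$ is safeguarded from below by a constant $\underline\gamma>0$, and start from $H_0/\underline\gamma$. The safeguard is then always active, so Theorem 3.1 holds for this variant too.

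### 3.5. Applications in computing eigenvalues

**Theorem 3.3.** *Let $f$ be $F_1$, $F_2$ or $F_3$, and let $\sigma$ be a number that is not an eigenvalue of $A$. Consider any of the following cases.*

*(a) Armijo line search with any parameters, $2\le m\le n-1$ and $\lambda_n<\sigma<\lambda_1$.*

*(b) Exact line search, $2\le m\le n-2$ and $\lambda_{n-1}<\sigma<\lambda_2$.*

*(c) Exact line search, $m$ even, $2\le m\le n-1$ and $\lambda_2<\sigma<\lambda_1$.*

*Then for every unit vector $\xi$ with $\xi^\top A\xi=\sigma$, there are $x_0$ and a symmetric positive definite $H_0$ for which Algorithm 3.1 cycles at a positive multiple of $\xi$. In particular,*

$$\frac{x_k^\top Ax_k}{\|x_k\|^2}\to\sigma,\qquad \lim_{k\to\infty}\|g_k\|>0.$$

*Proof.* Assumption 3.1 is clear. Let $x_*=\sqrt\sigma\,\xi$ for $F_1$ and $F_2$, and let $x_*=\xi$ for $F_3$. Then $\pm x_*$ are the only global minimizers on $\mathbb R\xi$. With $Q=\sigma I-A$, differentiation gives

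$$g_*=\kappa Qx_*,\qquad G=\kappa Q+bb^\top,$$

where $(\kappa,b)$ is $(1,\sqrt2x_*)$, $(1/\sigma,\sigma^{-3/2}Ax_*)$ or $(2/\sigma,2Ax_*/\sigma)$, respectively. The matrix $Q$ is nonsingular, $x_*^\top Qx_*=0$, and $b^\top x_*\ne0$. So Assumption 3.2(a) holds, $\mathcal Z=\{Qx_*,b\}^\perp$, and the forms $G$ and $\kappa Q$ agree on $\mathcal Z$.

Let $n_+$ and $n_-$ count the eigenvalues of $A$ below and above $\sigma$. The space $\mathcal Z$ is a complement of the isotropic line $\mathbb Rx_*$ within the $Q$-orthogonal space of that line. Hence $Q$ has $n_+-1$ positive and $n_--1$ negative squares on $\mathcal Z$. Assumption 3.2(b) therefore holds for every integer $p$ with

$$\max\{0,m-n_-\}\le p\le\min\{m-1,n_+-1\}.$$

In case (a) this range is nonempty, and Theorem 3.2 applies. In case (b) we have $n_\pm\ge2$ and $n_++n_-\ge m+2$. The range then contains two consecutive integers, one of which is odd. In case (c) it contains the odd number $m-1$. Theorem 3.1 applies in both cases. □

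The condition $m\ge2$ cannot be removed for $F_1$ with exact line search. The proof uses the near-parallelism of consecutive directions, an idea from Gilbert & Nocedal [6].

**Theorem 3.4.** *Let $f$ be a coercive polynomial of degree four, such as $F_1$. For every $x_0$ and every symmetric positive definite $H_0$, Algorithm 3.1 with $m=1$ and exact line search either stops at a critical point or satisfies $\liminf\|g_k\|=0$.*

*Proof.* By invariance we may take $H_0=I$. In this proof let $d_k=-H_kg_k$. Since $g_{k+1}^\top d_k=0$, we have $\eta_k>0$ and

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\frac{y_k^\top g_{k+1}}{\|g_k\|^2},\qquad g_k^\top d_k=-\|g_k\|^2.$$

Suppose that $\inf_k\|g_k\|>0$. The iterates are bounded, and so are the $\beta_k$. The exact line search decreases $f$ by at least a fixed multiple of $(g_k^\top d_k)^2/\|d_k\|^2$. Hence $\|d_k\|\to\infty$. If $\beta_k\beta_{k+1}\beta_{k+2}\to0$, then eventually $\|d_{k+3}\|\le\frac12\|d_k\|+O(1)$, which is impossible.

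So along a subsequence, $x_{k+i}\to\bar x_i$ and $d_{k+i}/\|d_{k+i}\|\to\bar d_i$ for $0\le i\le3$, while $\beta_{k+i}\to\bar\beta_i\ne0$ for $0\le i\le2$. It follows that $\bar x_{i+1}\ne\bar x_i$ and $\bar d_{i+1}=\operatorname{sign}(\bar\beta_i)\bar d_i$.

The four points thus lie on one line. They have the same function value, and the derivative of $f$ along the line vanishes at each of them. A nonconstant polynomial of degree at most four has at most two double roots. Therefore $\bar x_2=\bar x_0$ and $\bar x_3=\bar x_1$, which forces $\bar\beta_0<0$ and $\bar\beta_1<0$. But with $\bar g_i=\nabla f(\bar x_i)$,

$$\bar\beta_0\|\bar g_0\|^2+\bar\beta_1\|\bar g_1\|^2=\|\bar g_1-\bar g_0\|^2\ge0,$$

a contradiction. □

## 4. An example

The smallest case can be followed by hand. Take $f=F_1$ with $A=\operatorname{diag}(3,2,1)$, $m=2$ and $\sigma=5/2$. Let $x_*=\frac{\sqrt5}2(1,1,0)^\top$. Then $\mathcal Z$ is the third coordinate axis, $p=1$ and $c=-1$, and we may normalize $J=1$ and $e_k=1$.

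Equation (3.18) becomes $2(1+r^2)(1-r)=1$, so $r\approx0.6478$. The model orbit is

$$z_k\approx-1.723\,r^k,\qquad v_k\approx0.5685\,(-r^2)^k,\qquad h_k\approx-0.1546\,(-r^2)^k.$$

Table 1 lists its first vectors. They satisfy $y_0^\top s_1=y_0^\top s_2=g_1^\top s_0=0$ and $\eta_0=1/r$, up to rounding.

**Table 1.** The model orbit for $m=2$

| Component | $s_0$ | $s_1$ | $s_2$ | $y_0$ | $g_1$ |
|---|---|---|---|---|---|
| $w$ | −2 | 2 | −2 | 0.219 | 0.065 |
| $z$ | 0.607 | 0.393 | 0.255 | 0.607 | −1.116 |
| $v$ | −0.807 | 0.339 | −0.142 | −2 | −1 |

By Theorem 3.3(c), there are true runs with exact line search close to this orbit in the scaled variables. On them $\|x_k\|^2\to5/2$, $\|g_k\|\to\sqrt{5/8}$, and $F_1(x_k)$ decreases to $-25/16$. The only critical value below this limit is the global minimum $-9/4$. Thus the iterates are already below every saddle point, and they still do not approach a minimizer.

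## 5. Conclusions

We have shown that unmodified L-BFGS with memory $2\le m\le n-1$ can fail on the symmetric eigenvalue problem itself. With Armijo backtracking this holds for every positive definite matrix that is not a multiple of the identity. With exact line search it holds under the conditions of Theorem 3.3, whereas memory one always gives $\liminf\|g_k\|=0$ on the quartic. A convergence theorem that allows arbitrary $x_0$ and $H_0$, as in [15], therefore needs some safeguard such as (1.4).

The construction has limits. It uses a specially chosen, ill-conditioned $H_0$, and we do not show that the failing initial data have positive measure. The exact line search takes the global minimizer on the ray, which here lies beyond the first local one. The proofs do not cover full memory BFGS or scaling without a lower safeguard. Whether these variants, or the choice $H_0=I$, can fail on (1.3) is left open.

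## References

[1] A. Asl and M. L. Overton, *Analysis of limited-memory BFGS on a class of nonsmooth convex functions*, IMA J. Numer. Anal., 41 (2021), 1-27.

[2] G. Auchmuty, *Unconstrained variational principles for eigenvalues of real symmetric matrices*, SIAM J. Math. Anal., 20 (1989), 1186-1207.

[3] Y. H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13 (2002), 693-701.

[4] Y. H. Dai, *A perfect example for the BFGS method*, Math. Program., 138 (2013), 501-530.

[5] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.

[6] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim., 2 (1992), 21-42.

[7] H.-C. Im Hof, *Napier cycles and hyperbolic Coxeter groups*, Bull. Soc. Math. Belg. Sér. A, 42 (1990), 523-545.

[8] D. H. Li and M. Fukushima, *A modified BFGS method and its global convergence in nonconvex minimization*, J. Comput. Appl. Math., 129 (2001), 15-35.

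[9] D. C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Math. Program., 45 (1989), 503-528.

[10] W. F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Program., 99 (2004), 49-61.

[11] W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Program., 147 (2014), 253-276.

[12] M. Mongeau and M. Torki, *Computing eigenelements of real symmetric matrices via optimization*, Comput. Optim. Appl., 29 (2004), 263-287.

[13] J. Nocedal, *Updating quasi-Newton matrices with limited storage*, Math. Comput., 35 (1980), 773-782.

[14] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in Numerical Analysis, Lecture Notes in Math. 1066, Springer, Berlin, 1984, 122-141.

[15] Z. Shi, G. Yang, and Y. Xiao, *A limited memory BFGS algorithm for non-convex minimization with applications in matrix largest eigenvalue problem*, Math. Meth. Oper. Res., DOI 10.1007/s00186-015-0527-8.
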